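# Minimax Profile and Globe Tests of Mean Surfaces for Gaussian Data with Approximately Separable Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent Gaussian samples of surfaces are recorded on a $p\times q$ grid, $p\ge q$. Their covariances are unknown, nonsingular and possibly different. We assume that each lies within a factor $\kappa$, in the Loewner order, of a separable covariance with arbitrary factors. We ask how large a squared Mahalanobis distance is needed to detect a difference between the mean surfaces, or between one pair of their profiles of length $p$.

Let $n$ be the smaller sample size and $N$ the total. When $n\gtrsim\kappa^2p/q$, we construct exact tests, not depending on $\kappa$, that detect squared distances of order $\kappa^2\sqrt p$ for a profile and $\kappa^{5/2}\sqrt{pq}$ for the surface. The first order is optimal when $N\log\kappa$ is at most a small multiple of $p$. The second, including the exponent $5/2$, is optimal when $\kappa$ is fixed, $q\to\infty$ and $N=o(\sqrt{pq})$. We also show that the sample size threshold is the aspect ratio of the grid, whatever $\kappa$ is. If $n\le p/q$, no distance is uniformly detectable. If $n\ge(1+\epsilon)p/q+2$, the known-covariance orders $\sqrt p$ and $\sqrt{pq}$ are attained, with constants depending on $\kappa$ and $\epsilon$.

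## 1. INTRODUCTION

A bivariate functional observation $X(s,t)$ usually has far more grid points than there are subjects in the study. Yang, Zhang, Liu, Yuen and Liu (2019) consider two examples. One has daily precipitation at 59 stations, with 27 years in one sample and 33 in the other. The other has mortality surfaces on a $47\times41$ grid, with only five countries in one sample. They ask whether the two mean surfaces agree along a given profile, and whether they agree everywhere. They call these the profile and globe problems.

Their tests project the data on leading marginal principal components (Chen, Delicado and Müller, 2017) and divide each squared mean score by its estimated variance. Each argument of the surface thus supplies replication for learning the covariance in the other. Their theory retains finitely many components and lets the sample sizes grow. It leaves open how far the idea can go. Can marginal information standardize every direction on the grid? How many surfaces does that take, and what is lost when the marginals do not determine the covariance?

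The natural benchmark is the chi-square test with known covariance. In dimension $d$ it detects squared Mahalanobis distances of order $\sqrt d$, which is optimal (Ingster and Suslina, 2003). Hotelling's test needs more than $d$ observations. The tests of Bai and Saranadasa (1996) and Chen and Qin (2010) need fewer, as do the matrix test of Touloumis, Tavaré and Marioni (2015) and the fixed-sample test of Li (2022). These four target Euclidean distance, which can be arbitrarily small when the Mahalanobis distance is large.

The closest earlier work estimates an exactly separable covariance $A\otimes B$. Dutilleul (1999) studied the alternating, or flip-flop, algorithm for the maximum likelihood estimator, and Derksen and Makam (2021) determined when this estimator exists. Franks, Oliveira, Ramachandran and Walter (2021) proved error bounds free of condition numbers, for sample sizes of order $p/q$ up to logarithms. He and Cheng (2026) obtained a sample threshold of order $p/q$. All of these results assume exact separability, a restriction that data can reject (Aston, Pigoli and Tavakoli, 2017).

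We require only that $A\otimes B\preceq C\preceq\kappa A\otimes B$ for some positive definite $A$ and $B$. Every nonsingular covariance $C$ satisfies this for some $\kappa$. For Gaussian samples with such covariances we obtain three results. Here $n$ is the smaller sample size and $N$ is the total.

1. For a profile, the minimax squared distance has order $\kappa^2\sqrt p$ when $n\gtrsim\kappa^2p/q$ and $N\log\kappa$ is at most a small multiple of $p$.
2. For the surface, it has order $\kappa^{5/2}\sqrt{pq}$ when $n\gtrsim\kappa^2p/q$. The lower bound is asymptotic, with $\kappa$ fixed, $q\to\infty$ and $N=o(\sqrt{pq})$.
3. Uniform detection is impossible for $n\le p/q$. For $n\ge(1+\epsilon)p/q+2$, it is possible at the known-covariance order in $p$ and $q$, for every fixed $\kappa$ and $\epsilon>0$.

Our tests have exact size for all nonsingular Gaussian covariances. Approximate separability is used only for power.

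Section 2 gives the model. Sections 3 and 4 treat the profile and globe tests, and Section 5 treats the sample size threshold. Section 6 is a discussion. All proofs are in the Supplementary Material.

## 2. MODEL AND DATA STRUCTURE

The surface $X_i^{(m)}$, for $m=1,2$ and $i=1,\dots,n_m$, is recorded as a $p\times q$ matrix with $p\ge q$. We identify matrices with vectors in $\mathbb R^p\otimes\mathbb R^q$. Put
$$n=\min(n_1,n_2),\qquad N=n_1+n_2,\qquad \lambda=p/q .$$
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $R[a,b]$ for the upper left $a\times b$ corner of $R$.

**Assumption 1.** The observations are independent, $X_i^{(m)}\sim\mathcal N(\mu_m,C_m)$, and $C_1,C_2$ are positive definite.

**Assumption 2.** Both $C_1$ and $C_2$ belong to
$$\mathcal C_\kappa=\{C:\ A\otimes B\preceq C\preceq\kappa\,A\otimes B\ \text{ for some }A,B\succ0\},\qquad\kappa\ge1 .$$

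The factors may differ between the samples, and no smoothness, sparsity or eigenvalue condition is placed on them. For $\kappa>1$, the class $\mathcal C_\kappa$ has nonempty interior among all $pq\times pq$ covariances. It contains the marginal component model $\sum_{j\le p}\xi_j(t)\psi_j(s)$ when the score curves are uncorrelated and $a_jB\preceq\operatorname{Cov}(\xi_j)\preceq\kappa a_jB$ for some $a_j>0$. The eigenfunctions of $\xi_j$ may vary with $j$.

Let $\Delta=\mu_1-\mu_2$ and $V=C_1/n_1+C_2/n_2$. Fix a column $t^*$, and let a subscript $*$ denote restriction to it. The two null hypotheses, and the squared distances from them, are
$$H_0^P:\Delta_*=0,\quad\rho_P^2=\Delta_*^\top V_*^{-1}\Delta_*;\qquad\quad H_0^G:\Delta=0,\quad\rho_G^2=\Delta^\top V^{-1}\Delta .$$
To test a row profile, keep $q$ rows including that one and transpose.

Fix $\alpha,\beta\in(0,1/2)$. Let $\mathsf S_P(\kappa)$ be the infimum of all $s$ for which some test, under Assumptions 1 and 2, has level $\alpha$ for $H_0^P$ and power at least $1-\beta$ whenever $\rho_P^2\ge s$. Define $\mathsf S_G(\kappa)$ in the same way.

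Orthonormal contrasts within sample $m$ give $n_m-1$ independent $\mathcal N(0,C_m)$ matrices, independent of the sample means. We call them residuals. Reserve one residual $R_0^{(m)}$ from each sample and set
$$D=\bar X^{(1)}-\bar X^{(2)},\qquad D'=R_0^{(1)}/\sqrt{n_1}+R_0^{(2)}/\sqrt{n_2}.$$
Then $D\sim\mathcal N(\Delta,V)$ and $D'\sim\mathcal N(0,V)$ are independent.

## 3. Profile test of bivariate functional data

For a positive definite $\widehat V$, define
$$T(D,D';\widehat V)=\frac{D^\top\widehat V^{-1}D-D'^\top\widehat V^{-1}D'}{2\,|D^\top\widehat V^{-1}D'|}.$$
All our tests reject when such a statistic exceeds $\cot(\pi\alpha)$. The calibration combines the pairing idea of Scheffé (1943) with rotation testing (Langsrud, 2005).

**Proposition 1.** *In any dimension, let $D\sim\mathcal N(\Delta,V)$ and $D'\sim\mathcal N(0,V)$ be independent, with $V,\widehat V\succ0$ fixed. Put $\rho^2=\Delta^\top V^{-1}\Delta$.*

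*(a) If $\Delta=0$, then $T$ is standard Cauchy.*

*(b) If $\widehat V\preceq aV$, $\|V^{1/2}\widehat V^{-1}V^{1/2}\|_F\le b$ and $\rho^2\ge ab$, the test accepts with probability at most $16ab/(\rho^2\sin^2\pi\alpha)$.*

It remains to build $\widehat V$ from the other residuals. Suppose $n\ge12$, and put $M=\lfloor(n-4)/4\rfloor$ and $g=\lceil\sqrt M\rceil$. Within each sample, reserve two more residuals $R',R''$ and form four disjoint batches $I_1,\dots,I_4$ of $M$ residuals. We drop the sample index where it is not needed.

We first run the flip-flop iteration on growing corners of the grid. Let $l^*$ be the least $l\ge0$ with $g^l\ge q$, and let $a_l=\min(g^l,q)$. Start from the scalar $H_0=1$ and compute
$$H_l=\Big(\sum_iY_{il}H_{l-1}Y_{il}^\top\Big)^{-1},\qquad l=1,\dots,l^*.\tag{1}$$
If $l^*-l$ is odd, $Y_{il}=R_i[a_l,a_{l-1}]$ with $i\in I_1$. If it is even, $Y_{il}=(R_i^\top)[a_l,a_{l-1}]$ with $i\in I_2$. Then set
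$$\widehat A=\frac1M\sum_{i\in I_3}R_iH_{l^*}R_i^\top,\qquad\widehat f=\big|R_*'^\top\widehat A^{-1}R_*''\big| .\tag{2}$$
The profile statistic is
$$\mathrm{TP}=T\big(D_*,D_*';\ \widehat f_1\widehat A_1/n_1+\widehat f_2\widehat A_2/n_2\big).$$
Here and below, we take $\widehat V=I$ if a required inverse does not exist.

**Remark 1.** With the identity in place of $H_{l^*}$, the matrix $\widehat A$ is an ordinary marginal covariance estimate. Strongly correlated columns then give little replication. Recursion (1) finds weights under which each residual behaves like at least a constant times $q/\kappa$ independent columns.

**Theorem 1.** *There are constants $c,K>0$, depending only on $\alpha$ and $\beta$, with the following properties.*

*(a) Under Assumption 1, the test based on $\mathrm{TP}$ has size exactly $\alpha$. If Assumption 2 also holds and $n\ge K\kappa^2\lambda$, its power is at least $1-\beta$ whenever $\rho_P^2\ge K\kappa^2\sqrt p$.*

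*(b) If $N\log\kappa\le cp$, then $\mathsf S_P(\kappa)\ge c\kappa^2\sqrt p$.*

To see where the square comes from, start from white noise and lower the variance in one product direction $u\otimes v$ to $\kappa^{-2}$. The result still belongs to $\mathcal C_\kappa$, and a small sample cannot locate that direction.

## 4. Globe test of bivariate functional data

For the whole surface, we use the fourth batch to estimate the second factor:
$$\widehat B=\frac1M\sum_{i\in I_4}R_i^\top\widehat A^{-1}R_i,\qquad\widehat C=\widehat A\otimes\widehat B,\qquad\widehat F=\big|R'^\top\widehat C^{-1}R''\big| .$$
In the last expression, $R'$ and $R''$ are read as vectors. The globe statistic is
$$\mathrm{TG}=T\big(D,D';\ \widehat F_1\widehat C_1/n_1+\widehat F_2\widehat C_2/n_2\big).$$
Like $\mathrm{TP}$, it does not use $\kappa$.

**Theorem 2.** *There are constants $c,K>0$, depending only on $\alpha$ and $\beta$, with the following properties.*

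*(a) Under Assumption 1, the test based on $\mathrm{TG}$ has size exactly $\alpha$. If Assumption 2 also holds and $n\ge K\kappa^2\lambda$, its power is at least $1-\beta$ whenever $\rho_G^2\ge K\kappa^{5/2}\sqrt{pq}$.*

*(b) Fix $\kappa\ge1$. Along any sequence with $p\ge q\to\infty$ and $N=o(\sqrt{pq})$,*
$$\liminf\ \mathsf S_G(\kappa)/\sqrt{pq}\ \ge\ c\,\kappa^{5/2}.$$

The extra factor $\sqrt\kappa$ has a separate cause. An unknown fraction $1/\kappa$ of all directions may have variance of order $\kappa$. This leaves the expected squared norm of the noise at the same order, but multiplies its standard deviation by about $\sqrt\kappa$. The proof of (b) places both obstacles in one covariance and shows that no test can overcome them.

The lower bounds in Theorems 1 and 2 hold even if it is known that $C_1=C_2$.

## 5. Sample size threshold

The preceding tests use a number of surfaces that grows with $\kappa$. The number needed for uniform detection does not.

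**Theorem 3.** *(a) Suppose $n\le\lambda$. For either hypothesis and any finite $s$, every level $\alpha$ test has worst-case power at most $\alpha$ over squared distances at least $s$, even in the Gaussian model with $C_1,C_2\in\mathcal C_1$. Hence $\mathsf S_P(\kappa)=\mathsf S_G(\kappa)=\infty$ for all $\kappa\ge1$.*

*(b) For all $\kappa\ge1$ and $\epsilon>0$, there is $K'=K'(\kappa,\epsilon,\alpha,\beta)$ such that $n\ge(1+\epsilon)\lambda+2$ implies*
$$\mathsf S_P(\kappa)\le K'\sqrt p,\qquad\mathsf S_G(\kappa)\le K'\sqrt{pq}.$$
*The tests attaining these bounds depend on $\kappa$ and $\beta$. They have size exactly $\alpha$ under Assumption 1 alone.*

On the $365\times59$ precipitation grid, the minimax distance in our model is therefore infinite for $n\le6$ and finite for $n\ge9$. On square grids of any size, four surfaces per sample suffice.

Part (b) creates the replication that the sample lacks. Kernels of corners of one residual give subspaces that are nearly orthogonal in the unknown metrics $A$ and $B$. Restricting a second residual to these subspaces gives many blocks, which take the place of the batches in (1).

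## 6. Discussion

Yang et al. (2019) close by asking about trivariate data, and Theorem 3(b) extends to that case. Let the grid be $d_1\times d_2\times d_3$ with $d_1\ge d_2\ge d_3$, and let each Gaussian covariance lie within a factor $\kappa$ of a threefold Kronecker product. Suppose $n\ge4$ and $(n-2)d_2d_3\ge(1+\epsilon)d_1$. Then an exact globe test has power at least $1-\beta$ at squared distance $K'\sqrt{d_1d_2d_3}$, with $K'=K'(\kappa,\epsilon,\alpha,\beta)$. The proof is at the end of Section S.5.

The results have several limits. Gaussianity is used for both size and power. The index $\kappa$ can grow with the grid, for instance when white measurement error is added to a smooth process. The constants are not optimized, and the one in Theorem 3(b) is very large, so we make no claim about numerical performance. We have not determined the optimal dependence on $\kappa$ when $n$ lies between $\lambda$ and $K\kappa^2\lambda$, or when $N$ exceeds the ranges of the lower bounds.

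## SUPPLEMENTARY MATERIAL

### S.1 Preliminaries

Call a centered Gaussian array *$\kappa$-regular* if its covariance lies between $I$ and $\kappa I$. This property passes to subarrays and to concatenations of independent arrays. A $\kappa$-regular array can be written as $Z=G+Z^\circ$, where $G$ has independent standard normal entries and is independent of $Z^\circ$.

For $C\in\mathcal C_\kappa$, let $L_A,L_B$ be the lower triangular Cholesky factors of $A,B$. A residual has the form $R_i=L_AZ_iL_B^\top$ with $Z_i$ $\kappa$-regular. By triangularity,
$$R_i[a,b]=L_A[a,a]\,Z_i[a,b]\,L_B[b,b]^\top .\tag{3}$$

A $\kappa$-regular $a\times b$ matrix satisfies
$$P\{\|Z\|>\sqrt\kappa(\sqrt a+\sqrt b+x)\}\le e^{-x^2/2}.\tag{4}$$
Indeed, adding an independent centered Gaussian turns $Z$ into $\sqrt\kappa$ times a standard Gaussian matrix. Jensen's inequality then gives $E\|Z\|\le\sqrt\kappa(\sqrt a+\sqrt b)$, and Gaussian concentration gives (4). See Vershynin (2018) for these standard bounds and for the net argument below.

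Write $\operatorname{er}(\Gamma)=\operatorname{tr}\Gamma/\|\Gamma\|$ for the effective rank. The next proof adapts the random-vector argument of Sankar, Spielman and Teng (2006).

**Lemma 1.** *Let $Y$ have $a$ independent Gaussian rows with arbitrary means and common covariance $\Sigma\preceq\gamma I$. Let $1\le h\le\operatorname{tr}\Sigma/\gamma-a+1$. There is an absolute constant $C_0\ge1$ such that, for all $x>0$,*
$$P\{\lambda_{\min}(YY^\top)\le x\gamma h^2/(a+h)\}\le(C_0x)^{h/4}.$$

*Proof.* Take $\gamma=1$ and put $k=h/4$. Let $y$ be one row, and let $\Pi$ project on the orthogonal complement of the other rows. The eigenvalues $\sigma_j$ of $\Pi\Sigma\Pi$ lie in $[0,1]$ and sum to at least $h$. Whatever the mean of $y$, given the other rows,
$$Ee^{-t|\Pi y|^2}\le\prod_j(1+2t\sigma_j)^{-1/2}\le(1+2t)^{-h/2},\qquad t>0 .$$
Integrating against $t^{k-1}dt$ gives $E|\Pi y|^{-2k}\le E(\chi_h^2)^{-k}$. In particular, $YY^\top$ is invertible almost surely, and the corresponding diagonal entry of its inverse is $|\Pi y|^{-2}$.

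Left multiplication by an orthogonal matrix preserves the hypotheses. Hence $E\{u^\top(YY^\top)^{-1}u\}^k\le E(\chi_h^2)^{-k}$ for every unit vector $u$.

Let $\xi\sim\mathcal N(0,I_a)$ be independent of $Y$, and let $v$ be a unit eigenvector for $\lambda_{\min}$. Since $\xi^\top(YY^\top)^{-1}\xi\ge\langle\xi,v\rangle^2/\lambda_{\min}$,
$$E|\xi_1|^{2k}\;E\lambda_{\min}^{-k}\le E|\xi|^{2k}\;E(\chi_h^2)^{-k}.$$
By the gamma moment formulas, the $k$th roots of $E|\xi_1|^{2k}$, $E|\xi|^{2k}$ and $E(\chi_h^2)^{-k}$ are respectively at least $ch$, at most $a+h$ and at most $C/h$, with $c,C$ absolute. Markov's inequality finishes the proof. ∎

We mostly use the following consequence. Let $Z$ have $a$ rows. Suppose that, given a σ-field $\mathcal F$, the matrix $\Gamma\succeq0$ is fixed and $Z$ is a fixed matrix plus independent standard normal noise in all but $b_0$ of its columns. There is an absolute $c_0\in(0,6^{-4}]$ such that
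$$\operatorname{er}(\Gamma)\ge4\max(a,b_0)\quad\Longrightarrow\quad P\{Z\Gamma Z^\top\succeq c_0(\operatorname{tr}\Gamma)I\mid\mathcal F\}\ge1-e^{-\operatorname{er}(\Gamma)}.\tag{5}$$
To obtain this, apply Lemma 1 to $Z\Gamma^{1/2}$ with $\gamma=\|\Gamma\|$, $h=\operatorname{er}(\Gamma)/2$ and $x=e^{-8}/C_0$. The row covariance has trace at least $\operatorname{tr}\Gamma-b_0\gamma$, and $\gamma h^2/(a+h)\ge\operatorname{tr}\Gamma/3$.

**Lemma 2.** *Let $Z_1,\dots,Z_M$ be i.i.d. $\kappa$-regular matrices with $a$ rows. For fixed $\Gamma\succ0$, put $\Phi=EZ_1\Gamma Z_1^\top$. Then $(\operatorname{tr}\Gamma)I\preceq\Phi\preceq\kappa(\operatorname{tr}\Gamma)I$. Moreover,*
$$\tfrac12\Phi\preceq M^{-1}\sum_iZ_i\Gamma Z_i^\top\preceq\tfrac32\Phi$$
*except with probability $2\cdot9^a\exp\{-cM\operatorname{er}(\Gamma)/\kappa\}$, where $c>0$ is absolute.*

*Proof.* For a unit vector $u$, the covariance of $\Gamma^{1/2}Z_i^\top u$ lies between $\Gamma$ and $\kappa\Gamma$. This gives the first claim. By Bernstein's inequality, $M^{-1}\sum_i|\Gamma^{1/2}Z_i^\top u|^2$ has relative deviation above $1/4$ with probability at most $2\exp\{-cM\operatorname{er}(\Gamma)/\kappa\}$. Apply this to $u\propto\Phi^{-1/2}w$, with $w$ in a $1/4$-net of the sphere having at most $9^a$ points. ∎

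### S.2 Proof of Proposition 1

Put $z=(D+iD')^\top\widehat V^{-1}(D+iD')$, so that $T=\cot|\arg z|$. If $\Delta=0$, the law of $D+iD'$ is invariant under multiplication by $e^{i\phi}$. Also $z\ne0$ almost surely. Thus $\arg z$ is uniform, which proves (a).

For (b), let $\Psi=V^{1/2}\widehat V^{-1}V^{1/2}$, $\delta=V^{-1/2}\Delta$ and $z_0=\delta^\top\Psi\delta\ge\rho^2/a\ge b$. Then $z-z_0=2\delta^\top\Psi\zeta+\zeta^\top\Psi\zeta$, where $\zeta$ has independent standard normal real and imaginary parts. Hence
$$E|z-z_0|^2=8|\Psi\delta|^2+8\|\Psi\|_F^2\le8bz_0+8b^2\le16bz_0 .$$
The test rejects if $|z-z_0|<z_0\sin\pi\alpha$. Markov's inequality gives (b). ∎

### S.3 Proofs of Theorems 1(a) and 2(a)

The weight matrices are independent of $(D,D')$, so the size claims follow from Proposition 1(a). Below, "with high probability" means with failure probability below any prescribed fraction of $\beta$, once $K$ is large enough.

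*Step 1: the growing corners.* Put $\omega=9\kappa/c_0$. For large $K$ we have $\sqrt M\ge8\omega$, and therefore
$$M/\omega\ge4\max(g,M/g).\tag{6}$$
Let $\Gamma_l=L[a_l,a_l]^\top H_lL[a_l,a_l]$, where $L=L_A$ if $l^*-l$ is odd and $L=L_B$ otherwise. By (3), the $\Gamma_l$ obey (1) with $Z_i$ in place of $R_i$. Denote the corresponding corners by $Z_{il}$. We show by induction that
$$\operatorname{er}(\Gamma_l)\ge a_l/\omega .\tag{7}$$

This holds for $l=0$. At step $l$, place the $M$ matrices $Z_{il}$ side by side and use the weight $I_M\otimes\Gamma_{l-1}$. Its effective rank is at least $Ma_{l-1}/\omega$.

The current batch was last used at step $l-2$, if at all. Earlier steps have therefore touched at most $Ma_{l-1}/g$ of the present columns. Write $Z_i=G_i+Z_i^\circ$, and condition on everything except the entries of the $G_i$ in the untouched columns. This fixes $\Gamma_{l-1}$. By (5) and (6),
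$$\Gamma_l^{-1}\succeq c_0M(\operatorname{tr}\Gamma_{l-1})I$$
except with probability $e^{-Ma_{l-1}/\omega}$.

Next stack the $Z_{il}$ vertically and apply (4). Except with probability $e^{-Ma_l/2}$,
$$\operatorname{tr}\Gamma_l^{-1}=\operatorname{tr}\Big(\Gamma_{l-1}\sum_iZ_{il}^\top Z_{il}\Big)\le9\kappa Ma_l\operatorname{tr}\Gamma_{l-1}.$$
This bound needs no independence between $\Gamma_{l-1}$ and the $Z_{il}$. Since $\operatorname{tr}\Gamma_l\ge a_l^2/\operatorname{tr}\Gamma_l^{-1}$, the two displays give (7).

The total failure probability is at most $2\sum_{l\ge1}e^{-Mg^{l-1}/\omega}$. Thus $\operatorname{er}(\Gamma_{l^*})\ge q/\omega$ with high probability, uniformly in $q$.

*Step 2: the two factors.* Put $\widetilde A=L_A^{-1}\widehat AL_A^{-\top}$, $\widetilde B=L_B^{-1}\widehat BL_B^{-\top}$ and $\Lambda=\widetilde A^{-1}$. The quantity $Mq/(\kappa\omega)$ is at least a large multiple of $p$. By Lemma 2 applied to batch $I_3$, the condition number of $\Lambda$ is at most $3\kappa$ with high probability.

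It follows that $\operatorname{er}(\Lambda)\ge p/(3\kappa)$. Apply Lemma 2 to the transposes in batch $I_4$, conditionally on $\Lambda$. With high probability,
$$\tfrac12\Phi\preceq\widetilde B\preceq\tfrac32\Phi,\qquad\Phi=E(Z^\top\Lambda Z\mid\Lambda),\tag{8}$$
where $Z$ is an independent copy of the $Z_i$.

*Step 3: the loss.* For $\Psi\succ0$, put $\ell(\Psi)=\|\Psi\|_F/\lambda_{\min}(\Psi)$.

For the profile, take $\Psi=C_*^{1/2}\widehat A^{-1}C_*^{1/2}$. The matrix $C_*$ lies between $B_{t^*t^*}A$ and $\kappa B_{t^*t^*}A$. So $\Psi$ has condition number at most $3\kappa^2$, and
$$\ell(\Psi)\le3\kappa^2\sqrt p .\tag{9}$$

For the surface, take $\Psi=C^{1/2}\widehat C^{-1}C^{1/2}$. It has the same eigenvalues as $\Sigma^{1/2}(\Lambda\otimes\widetilde B^{-1})\Sigma^{1/2}$, where $\Sigma=\operatorname{Cov}(Z)$. Multiplying $\Lambda$ and $\widetilde B$ by the same scalar changes nothing, so assume $\operatorname{tr}\Lambda=1$. Then $x=\|\Lambda\|\ge1/p$ and $I\preceq\Phi\preceq\kappa I$. By (8),
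$$\lambda_{\min}(\Psi)\ge\frac{x}{3\kappa}\cdot\frac2{3\kappa},\qquad\|\Psi\|\le2\kappa x,\qquad\operatorname{tr}\Psi=\operatorname{tr}(\widetilde B^{-1}\Phi)\le2q .$$
Using $\|\Psi\|_F^2\le\|\Psi\|\operatorname{tr}\Psi$, we obtain
$$\ell(\Psi)\le9\kappa^{5/2}\sqrt{q/x}\le9\kappa^{5/2}\sqrt{pq}.\tag{10}$$

*Step 4: combining the samples.* We treat the surface; the profile is identical. Given $\widehat C$, the variable $\widehat F$ has the law of $|\xi^\top\Psi\xi'|$ for independent standard normal vectors $\xi,\xi'$. Its second moment is $\|\Psi\|_F^2$. Given $\xi'$, it is half-normal with scale $|\Psi\xi'|$, and
$$Ee^{-t|\Psi\xi'|^2}\le(1+2t\|\Psi\|_F^2)^{-1/2}.$$
Hence there is $K_1=K_1(\beta)$ such that $K_1^{-1}\le\widehat F_m/\|\Psi_m\|_F\le K_1$ for both samples, with probability at least $1-\beta/4$.

On this event, $\widehat F_m\widehat C_m\preceq K_1\ell(\Psi_m)C_m$. So $\widehat V\preceq aV$ with $a=K_1\max_m\ell(\Psi_m)$. Since $\widehat V\succeq\widehat F_m\widehat C_m/n_m$, we also have
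$$\|V^{1/2}\widehat V^{-1}V^{1/2}\|_F\le\sum_m\big\|C_m^{1/2}\widehat V^{-1}C_m^{1/2}\big\|_F/n_m\le2K_1 .$$
Proposition 1(b), with (9) or (10), gives the power claims. ∎

### S.4 Proofs of Theorems 1(b) and 2(b)

We use the second moment method, as in the study of spiked matrices by Perry, Wein, Bandeira and Moitra (2018).

Take $C_1=C_2=C$ and $n_1\mu_1+n_2\mu_2=0$. An orthogonal transformation of the observations gives independent surfaces $X_0,\dots,X_{N-1}$ with covariance $C$. Only $X_0$ has a nonzero mean, and $\rho_G^2=|C^{-1/2}EX_0|^2$. The analogous identity holds for the profile. It suffices to find null and alternative mixtures at total variation distance less than $1-\alpha-\beta$.

**Lemma 3.** *Let $f$ be the density of $\mathcal N(m,vI)$ with respect to $\mathcal N(0,I)$, where $0<v\le1$. Let $\xi,\xi'$ be jointly Gaussian standard normal vectors with cross-covariance $W$. Then*
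$$Ef(\xi)f(\xi')\le\exp\{m^\top Wm+\tfrac12\|W\|_F^2\log(1/v)\}.$$

*Proof.* Put $\theta=1-v$. In singular vector coordinates for $W$, the expectation factorizes. Consider a singular value $t\in[0,1]$, and let $x,y$ be the corresponding left and right coordinates of $m$. Gaussian integration gives the factor
$$(1-\theta^2t^2)^{-1/2}\exp\Big\{\frac{txy-\theta t^2(x^2+y^2)/2}{1-\theta^2t^2}\Big\}.$$
The exponent is at most $txy$, because $\theta txy\le(x^2+y^2)/2$. Also $1-\theta^2t^2\ge1-\theta t^2\ge v^{t^2}$. Multiply over the singular values. ∎

**Proof of Theorem 1(b).** Under the null, take $C=I$. Under the alternative, draw $u$ uniformly from $\{\pm p^{-1/2}\}^p$, put $w=u\otimes e_{t^*}$, and take
$$C=I-(1-\kappa^{-2})ww^\top,\qquad EX_0=\sigma w .$$
Let $A=I-(1-\kappa^{-1})uu^\top$ and $B=I-(1-\kappa^{-1})e_{t^*}e_{t^*}^\top$. The eigenvalues of $(A\otimes B)^{-1}C$ belong to $\{1,\kappa\}$, so $C\in\mathcal C_\kappa$. Also $\rho_P^2=\kappa^2\sigma^2$.

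Let $t=\langle u,u'\rangle$ for an independent copy $u'$. It is sub-Gaussian with variance proxy $1/p$. By Lemma 3 and the Cauchy–Schwarz inequality, the likelihood ratio $L$ of the mixture satisfies
$$EL^2\le E\exp(\sigma^2t+Nt^2\log\kappa)\le e^{\sigma^4/p}\Big(1-\frac{4N\log\kappa}p\Big)^{-1/4}.$$
For $\sigma^2=c\sqrt p$ and small $c$, this is as close to one as needed. ∎

**Proof of Theorem 2(b).** Put $d=pq$. The preceding computation, with $C=I$ and a random sign vector in $\mathbb R^d$, gives $\mathsf S_G\ge c\sqrt d$. This settles $\kappa<10$.

For $\kappa\ge10$, set
$$\kappa_0=\kappa/10,\qquad r=\lceil d/\kappa_0\rceil,\qquad\eta=(1-\alpha-\beta)/3,\qquad\sigma^2=\eta\sqrt{\kappa_0d}.$$
Let $k$ be a large fixed integer, chosen below.

*Step 1: the priors.* Let $G$ be a standard Gaussian $d\times r$ matrix. Under the null, the covariance is $\Sigma_0=I+GG^\top/r$.

Under the alternative, also draw independent uniform orthonormal frames $U_1\in\mathbb R^{p\times k}$ and $U_2\in\mathbb R^{q\times k}$. With $\Pi=U_1U_1^\top\otimes U_2U_2^\top$, take covariance and mean
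$$\Sigma_1=(I-\Pi)\Sigma_0(I-\Pi)+\kappa_0^{-2}\Pi,\qquad EX_0=\sigma k^{-1/2}U_1U_2^\top .$$
Then $\rho_G^2=\kappa_0^2\sigma^2=\eta\kappa_0^{5/2}\sqrt d$.

We check that both covariances lie in $\mathcal C_\kappa$ with probability tending to one. Put $\Pi_2=(I-U_1U_1^\top)\otimes(I-U_2U_2^\top)$ and $\Pi_1=I-\Pi-\Pi_2$. Take $A=I-(1-\kappa_0^{-1})U_1U_1^\top$, and define $B$ from $U_2$ in the same way. Then
$$A\otimes B=\kappa_0^{-2}\Pi+\kappa_0^{-1}\Pi_1+\Pi_2\preceq\Sigma_1 .$$
The rank of $\Pi_1$ is at most $k(p+q)=o(r)$. By (4), $\|\Pi_1G\|^2/r\le1+o_P(1)$ and $\|G\|^2/r\le4\kappa_0+o_P(1)$. A positive semidefinite matrix with $2\times2$ blocks is at most twice its block diagonal. Hence, with probability tending to one,
$$\Sigma_1\preceq\kappa_0^{-2}\Pi+4\Pi_1+10\kappa_0\Pi_2\preceq\kappa A\otimes B,\qquad I\preceq\Sigma_0\preceq\kappa I .$$

*Step 2: integrating out $G$.* Arrange the data as a $d\times N$ matrix $\mathbf X$. Under the null, $\mathbf X=G'+G\Xi/\sqrt r$, where $G'$ and $\Xi\in\mathbb R^{r\times N}$ are further independent standard Gaussian matrices. Given $\Xi$, the rows of $\mathbf X$ are independent $\mathcal N(0,\Omega)$ vectors, where $\Omega=I+\Xi^\top\Xi/r$. Call this law $Q_\Omega$.

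The corresponding alternative law $P_\Omega$ is obtained by drawing the frames and replacing $\Pi\mathbf X$. Its replacement is the mean plus independent white noise of variance $\kappa_0^{-2}$ on the range of $\Pi$.

Put $\Omega'=\Omega+(\sigma^2/d)e_0e_0^\top$. Given the other entries of $\Xi^\top\Xi$, its $(0,0)$ entry is a constant plus a $\chi^2_{r-N+1}$ variable. This variable has a unimodal density with maximum $(1+o(1))/\sqrt{4\pi r}$. Passing from $\Omega$ to $\Omega'$ shifts it by $(1+o(1))\eta\sqrt r$. So eventually
$$\operatorname{TV}(EQ_\Omega,EQ_{\Omega'})\le\eta .\tag{11}$$

*Step 3: comparing $P_\Omega$ with $Q_{\Omega'}$.* Since $N/r\to0$, we have $\|\Omega-2I\|\to0$ in probability. It is therefore enough to treat deterministic sequences with this property. Let $L$ and $L'$ be the densities of $P_\Omega$ and $Q_{\Omega'}$ with respect to $Q_\Omega$. Put $x=\sigma^2(\Omega^{-1})_{00}/d$, so that $x\sqrt d\to h:=\eta\sqrt{\kappa_0}/2$.

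Given the frames, the likelihood ratio depends only on $(U_1\otimes U_2)^\top\mathbf X$. Transform the $N$ columns by diagonalizing and whitening $\Omega$. Under the alternative, column $j$ then has law $\mathcal N(m_j\operatorname{vec}I_k,v_jI)$, where
$$(3\kappa_0^2)^{-1}\le v_j\le1,\qquad\sum_jm_j^2=xd/k .$$

For independent copies of the frames, put $S_1=\sqrt p\,U_1^\top U_1'$ and $S_2=\sqrt q\,U_2^\top U_2'$. The cross-covariance in Lemma 3 is $W=S_1\otimes S_2/\sqrt d$. Since $\|W\|_F\le k$ and $N=o(\sqrt d)$, we have $N\|W\|_F^2\le o(1)\|S_1\|_F\|S_2\|_F$. Lemma 3 gives
$$EL^2\le E\exp\Big\{\frac hk\langle S_1,S_2\rangle+o(1)\|S_1\|_F\|S_2\|_F\Big\},$$
where the $o(1)$ is deterministic.

The matrices $S_1,S_2$ converge in law to independent standard Gaussian matrices. To justify passing to the limit, write a standard Gaussian $p\times k$ matrix in polar form, $\widetilde G=U_1'(\widetilde G^\top\widetilde G)^{1/2}$. Then $E(U_1^\top\widetilde G\mid U_1,U_1')=\gamma_pS_1$ for scalars $\gamma_p\to1$. By Jensen's inequality, $E\exp(\|S_1\|_F^2/4)$ stays bounded, and the same holds for $S_2$. For $k\ge8h$, the integrand is thus uniformly integrable, and
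$$\limsup EL^2\le(1-h^2/k^2)^{-k^2/2}.$$

The second density is explicit:
$$L'=(1+x)^{-d/2}\exp\Big\{\frac{x|y|^2}{2(1+x)}\Big\},\qquad y=\frac{\mathbf X\Omega^{-1}e_0}{\sqrt{(\Omega^{-1})_{00}}}.$$
So $EL'^2=(1-x^2)^{-d/2}\to e^{h^2/2}$.

Under $P_\Omega$ and given the frames, $|(I-\Pi)y|^2$ is $\chi^2_{d-k^2}$. It is independent of $\Pi y$, and $E|\Pi y|^2\ge xd$. By Jensen's inequality,
$$ELL'\ge(1+x)^{-k^2/2}\exp\Big\{\frac{x^2d}{2(1+x)}\Big\}\to e^{h^2/2}.$$
Consequently,
$$\limsup E(L-L')^2\le(1-h^2/k^2)^{-k^2/2}-e^{h^2/2}.$$

Choose $k$ so large that the right side is below $\eta^2$. Then $\operatorname{TV}(P_\Omega,Q_{\Omega'})\le\eta$ eventually. With (11), the two mixtures are at distance at most $2\eta+o(1)$. Conditioning the priors on $\mathcal C_\kappa$ changes this by $o(1)$. Since $2\eta<1-\alpha-\beta$, the theorem follows. ∎

### S.5 Proof of Theorem 3

**Proof of (a).** Say $n=n_1$. Suppose a level $\alpha$ test has power at least $\pi_0$ at all squared distances at least $s$.

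Join the first sample into a $p\times nq$ matrix $Y$. Let $\Theta$ consist of $n$ copies of $\theta e_pe_{t^*}^\top$, where $n\theta^2>s$. Consider the two families
$$Y=LG\qquad\text{and}\qquad Y=L(G+\Theta),$$
with $G$ standard Gaussian and $L$ invertible and lower triangular. Give the second sample the law $\mathcal N(0,vI)$. All these covariances are separable. For each $L$, the squared distance in the second family tends to $n\theta^2$ as $v\to0$.

Integrate out the second sample and take a weak-* limit of the resulting tests as $v\to0$. This gives a test based on $Y$ with rejection probability at most $\alpha$ on the first family and at least $\pi_0$ on the second.

We use the Hunt–Stein theorem in the following form. In a dominated problem invariant under a solvable Lie group, every test can be replaced by an invariant test whose power on each orbit lies between the infimum and supremum of the original power on that orbit (Bondar and Milnes, 1981; Lehmann and Romano, 2005, Sections 6.5 and 8.5). The triangular group is solvable, and our two families are orbits, so the test may be taken invariant.

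Since $nq\le p$, the first $p-1$ rows of $Y$ almost surely span a subspace of codimension at most one. The group can rescale the last row by any nonzero number and add any combination of earlier rows. An invariant test is therefore almost everywhere a function of the first $p-1$ rows. For $L=I$, these rows have the same law in both families. Hence $\pi_0\le\alpha$. ∎

Part (b) needs a lemma on kernels. Its integration by parts is in the spirit of the resolvent methods for correlated Gaussian matrices of Haagerup and Thorbjørnsen (2005) and Bandeira, Boedihardjo and van Handel (2023).

**Lemma 4.** *For $\kappa\ge1$ and $\theta\in(0,1)$, there is an integer $\tau\ge1$ with the following property. Let $[Z',Z'']$ be $\kappa$-regular, where $Z'$ is $m\times b$, $Z''$ is $m\times m$ and $m=\tau b$. With probability tending to one as $b\to\infty$, uniformly in the covariance, every solution of $Z'w+Z''x=0$ satisfies $|w|\le\theta|x|$.*

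*Proof.* Put $s_0=1/(c_0\theta^2)$, $t=1/(12\kappa s_0^2)$ and $\tau=\lceil4/(ts_0)\rceil$. Define
$$Y=Z''/\sqrt m,\qquad J=(YY^\top+tI)^{-1},\qquad\widetilde J=(Y^\top Y+tI)^{-1},\qquad F=JY,\qquad s=\operatorname{tr}J/m .$$
The derivative of $F$ in direction $H$ is $tJH\widetilde J-FH^\top F$. Since $\|F\|^2\le1/(4t)$, the map $Y\mapsto F$ is $(2/t)$-Lipschitz in Frobenius norm. It is also odd. Hence $EF=0$, and the Gaussian Poincaré inequality gives $\operatorname{Cov}(F)\preceq\{4\kappa/(mt^2)\}I$.

Let $H$ be an independent copy of $Y$. Gaussian integration by parts gives
$$m-tE\operatorname{tr}J=E\langle Y,F\rangle=tE\langle H,JH\widetilde J\rangle-E\langle H,FH^\top F\rangle .$$
Since $\operatorname{tr}\widetilde J=\operatorname{tr}J$, the first term on the right is at most $(t\kappa/m)E(\operatorname{tr}J)^2$. By the Cauchy–Schwarz inequality, the second has absolute value
$$\Big|\sum_{i,j,k,l}E(H_{ij}H_{lk})\,E(F_{ik}F_{lj})\Big|\le\|\operatorname{Cov}H\|_F\,\|\operatorname{Cov}F\|_F\le4\kappa^2/t^2 .$$
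The Poincaré inequality also gives $\operatorname{Var}(s)\le\kappa/(m^2t^3)$. Dividing by $m$, we find
$$1\le tEs+\kappa t(Es)^2+o(1).$$
If $Es\le2s_0$, the right side is at most $1/2+o(1)$. So $Es>2s_0$ for large $m$, and $P(s\ge s_0)\to1$.

On the event $s\ge s_0$, we have $\operatorname{er}(J)\ge tms_0\ge4b$. Condition on everything except the standard Gaussian part of $Z'$, and apply (5) to $Z'^\top$. With probability tending to one, $Z'^\top JZ'\succeq c_0ms_0I$. Any solution then satisfies
$$c_0ms_0|w|^2\le w^\top Z'^\top JZ'w=x^\top Z''^\top JZ''x\le m|x|^2 .\qquad∎$$

**Proposition 2.** *For $\kappa\ge1$ and $\epsilon,\delta>0$, there is $K_2=K_2(\kappa,\epsilon,\delta)$ with the following property. From $\nu\ge(1+\epsilon)\lambda$ residuals, one can compute $\widehat C$ such that*
$$P\{C/K_2\preceq\widehat C\preceq K_2C\}\ge1-\delta\qquad\text{for every }C\in\mathcal C_\kappa .$$

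*Proof.* Note that $\nu\ge2$. In this proof, constants may depend on $\kappa,\epsilon,\delta$. Put $\kappa'=9\kappa$ and $\omega=9\kappa'/c_0$. Now $M$ denotes a large constant with $\sqrt M\ge8\omega$, and $g=\lceil\sqrt M\rceil$, so (6) holds.

Take $\tau$ from Lemma 4 with $\theta=1/(4M)$, and put $r=\lfloor q/(\tau+1)^{2M}\rfloor$. Steps 1 and 2 assume that $r$ exceeds a large constant.

*Step 1: blocks from two residuals.* Let $b_j=(\tau+1)^{j-1}r$ for $1\le j\le2M$. Let $F_1$ consist of the first $r$ columns of $I_q$. For $j\ge2$, choose $r$ linearly independent vectors in the kernel of $R_1[\tau b_{j-1},b_j]$. Pad them with zeros to form a $q\times r$ matrix $F_j$.

Write $L_B^\top F_j=Q_jT_j^\top$, where $Q_j$ has orthonormal columns and $T_j$ is lower triangular. We may take $T_1=L_B[r,r]$. The columns of $Q_j$ are supported on the first $b_j$ coordinates. For $j\ge2$, by (3), they lie in the kernel of $Z_1[\tau b_{j-1},b_j]$.

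Lemma 4 gives $\|Q_i^\top Q_j\|\le\theta$ for all $i<j$, with probability tending to one as $r\to\infty$. On that event, $Q=[Q_1,\dots,Q_{2M}]$ satisfies $\|Q^\top Q-I\|\le1/2$. The same construction applied to $R_1^\top$ gives matrices $E_j$ and $P$ in place of $F_j$ and $Q$. For large $r$, both bounds hold with probability at least $1-\delta/3$.

Condition on such an $R_1$. The observable matrix
$$W=[E_1,\dots,E_{2M}]^\top R_2\,[F_1,\dots,F_{2M}]$$
equals $\mathbf L_1Z\mathbf L_2^\top$, where $Z=2P^\top Z_2Q$ is $\kappa'$-regular. Here $\mathbf L_1$ and $\mathbf L_2=\bigoplus_jT_j$ are block diagonal with invertible lower triangular blocks.

*Step 2: growing corners within the blocks.* Let $\mathcal V_0$ and $\mathcal V_2$ be the first and last $M$ column blocks of $W$. Let $\mathcal V_1$ and $\mathcal V_3$ be the first and last $M$ row blocks. Extend periodically by $\mathcal V_{l+4}=\mathcal V_l$.

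Let $\mathcal J_l$ contain the first $g^l$ indices of each block in $\mathcal V_l$. For $l\ge1$ with $g^l\le r$, let $W_l$ be the submatrix joining $\mathcal J_l$ to $\mathcal J_{l-1}$, oriented so that its rows are indexed by $\mathcal J_l$. Denote its row blocks by $W_{l1},\dots,W_{lM}$, and define
$$H_l=\bigoplus_{j=1}^M(W_{lj}H_{l-1}W_{lj}^\top)^{-1}.$$
The starting matrix $H_0$ is diagonal, with entries $\prod_i|W_{ij}|^{-2/M}$ for $j\in\mathcal J_0$. Here $i$ runs over the first indices of the blocks in $\mathcal V_3$.

As in S.3, removing the triangular factors gives block diagonal matrices $\Gamma_l$ that obey the same recursion with $Z$ in place of $W$. We claim that $\operatorname{er}(\Gamma_l)\ge Mg^l/\omega$.

The diagonal entries of $\Gamma_0$ are proportional to $1/y_j$, where $y_j=\prod_i|Z_{ij}|^{2/M}$. By (4) and the inequality of arithmetic and geometric means, $y_j\le9\kappa'$ except with probability $e^{-M/2}$. For a standard normal $\xi$, we have $\sup_xE|x+\xi|^{-1/2}<3$. Conditioning on $Z^\circ$ then gives $Ey_j^{-M/4}\le3^M$, so $P(y_j<6^{-4})\le2^{-M}$. Since $c_0\le6^{-4}$, the claim holds for $l=0$ outside these events.

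The quadrant used at step $l$ was used before only at steps $l-4,l-8,\dots$, counting the initialization as step 0. Those steps touched at most $Mg^{l-2}$ of the present columns. By (5) and (6), every diagonal block of $\Gamma_l^{-1}$ is at least $c_0(\operatorname{tr}\Gamma_{l-1})I$, except with probability $Me^{-Mg^{l-1}/\omega}$.

By (4), each of the $M$ column blocks of the present submatrix of $Z$ has squared norm at most $9\kappa'Mg^l$, except with total probability $Me^{-Mg^l/2}$. Because $\Gamma_{l-1}$ is block diagonal,
$$\operatorname{tr}\Gamma_l^{-1}\le9\kappa'Mg^l\operatorname{tr}\Gamma_{l-1},\qquad\|\Gamma_l^{-1}\|\le9\kappa'M^2g^l\|\Gamma_{l-1}\| .$$
The first bound completes the induction, as in S.3. The second shows that $\Gamma_l$ has condition number at most $\omega^2Mg$. The failure probabilities sum to less than $\delta/3$ when $M$ is large.

Take the largest $l$ divisible by four with $b=g^l\le r$, and let $\widehat B_b$ be the first diagonal block of $H_l^{-1}$. Since $T_1=L_B[r,r]$, the matrix $\widehat B_b$ has bounded condition number relative to $B[b,b]$. Moreover, $q/b$ is bounded.

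If $r$ is below the constant required in Step 1, then $q$ is bounded. The same conclusion then holds with $b=1$ and $\widehat B_1=1$.

*Step 3: extension to the whole grid.* Put $\eta=\min\{1/3,\epsilon/(1+\epsilon)\}$. Given $\widehat B_b$ and $a\le p$ with $\nu b-a+1\ge\eta\nu b$, define
$$\widehat A_a=\frac1{\nu b}\sum_{i=1}^\nu R_i[a,b]\,\widehat B_b^{-1}R_i[a,b]^\top .\tag{12}$$
Let $Y=[Z_1[a,b],\dots,Z_\nu[a,b]]$. Apply (4), and apply Lemma 1 conditionally on the $Z_i^\circ$ with $h=\nu b-a+1$. For any prescribed failure probability, the spectrum of $YY^\top/(\nu b)$ lies in $[1/K_3,K_3]$ for a constant $K_3$.

On this event, $xB[b,b]\preceq\widehat B_b\preceq\chi xB[b,b]$ implies
$$\frac1{K_3\chi x}A[a,a]\preceq\widehat A_a\preceq\frac{K_3}xA[a,a].\tag{13}$$
The implication is deterministic, so the residuals may be reused.

Alternate between rows and columns, replacing $b$ by $\min(q,\lceil4b/3\rceil)$ each time. This is allowed because $\nu\ge2$. After a bounded number of steps, we have $\widehat B_q$ with bounded condition number relative to $B$.

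Finally apply (12) with $(a,b)=(p,q)$, which is allowed because $\nu q\ge(1+\epsilon)p$. Choose $K_3$ so that the failure probabilities of these steps sum to at most $\delta/3$. By (13), the unknown scale $x$ cancels in $\widehat C=\widehat A_p\otimes\widehat B_q$. Thus $\widehat C$ is within a constant factor of $A\otimes B$, and hence of $C$. ∎

**Proof of (b).** Apply Proposition 2 to each sample with $\nu=n-2$ and $\delta=\beta/4$, leaving out $R_0^{(m)}$. With probability at least $1-\beta/2$, the matrix $\widehat V=\widehat C_1/n_1+\widehat C_2/n_2$ lies between $V/K_2$ and $K_2V$. The same holds after restriction to a column. Apply Proposition 1 with $a=K_2$ and $b=K_2\sqrt d$, where $d=pq$ for the surface and $d=p$ for the profile. ∎

**The trivariate case.** Before its last step, the proof of Proposition 2 uses only $\nu\ge2$, and it estimates the smaller factor with bounded relative condition number. Apply it to one $d_1\times d_2$ slice and one $d_1\times d_3$ slice. Use the Kronecker product of the two estimates in (12) for the $d_1\times d_2d_3$ unfolding. Then (13) and Proposition 1 give the statement in Section 6. ∎
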